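# Shrinkage at Every Noise Level: The Exact Risk of Fixed Priors for Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ normal means, at most $s$ of them nonzero, when the noise level $\sigma$ is known but the prior may not depend on it, as happens when one prior is used at all sample sizes. We introduce a class of multiscale log-adjusted priors and determine, to leading order, the worst-case risks that a fixed prior can attain. One continuous prior in the class, depending only on $n$, has a posterior mean with risk at most $(2+o(1))\sigma^2s\log(n/s)$ as $n/s\to\infty$, uniformly in $\sigma\le1$ and in the size of the signals. This is the minimax risk, including its constant. In contrast, for fixed $n$, every prior with an atom at the zero vector has worst-case risk at least $(2-o(1))\sigma^2\log\log(1/\sigma)$ along a sequence $\sigma\to0$, and so do the doubly log-adjusted priors. Continuous priors can have the oracle property at a worst-case cost that diverges arbitrarily slowly. For a single mean and $\sigma\to\infty$, we find the maximum risk of the iteratively log-adjusted priors up to $O(\sigma^2)$. Each further logarithm lowers it, and the limit of this improvement is set by the Kolmogorov–Erdős integral test.

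## 1 Introduction

Continuous shrinkage priors, such as the horseshoe of Carvalho et al. (2010), are meant to suppress noise as spike-and-slab priors do while leaving large signals intact. Their theory is mostly developed in the model

$$y_i\mid\theta_i\sim N(\theta_i,\sigma^2),\qquad i=1,\dots,n,\tag{1}$$

with $\sigma=1$. This normalization is harmless for the likelihood but not for the prior. If $y_i$ is an average of $m$ measurements, then $\sigma^2\propto1/m$, and a prior stated in units of $\sigma$ changes whenever another observation arrives. A prior that expresses beliefs about $\theta$ has to be the same for all $\sigma$.

Hamura et al. (2020) proposed priors that are nearly invariant to scale. Put $f_1(z)=1+\log z$ and $f_{k+1}=f_1\circ f_k$. Their iteratively log-adjusted shrinkage (ILAS) prior of order $L$, with their recommended $b=0$, is $\theta_i\mid u_i\sim N(0,u_i)$ with

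$$\pi(u)\propto\frac{u^{a-1}}{(1+u)^a}\Big\{\prod_{k=1}^{L-1}\frac1{f_k(1+u)}\Big\}\frac1{f_L(1+u)^{1+\gamma}},\qquad a,\gamma>0.\tag{2}$$

Their work leaves two questions. The first is how robust a proper prior can be, and whether increasing $L$ helps. Their criterion, the posterior mean squared error for large $y_i$, has the same leading term for all $L$. The second is whether a continuous prior can replace a spike-and-slab prior. For this purpose they suggested a doubly log-adjusted prior, which has the logarithmic factors at the origin as well.

We answer both questions by studying the risk of one prior over all noise levels. Our prior activates the scale $2^l$ with a probability $\lambda_l$. When $\sigma\approx2^l$, its risk for $s$-sparse vectors is at most

$$2\sigma^2\{s\log(en/s)+\log(1/\lambda_l)\}\tag{3}$$

to leading order. The sequence $(\lambda_l)$ is arbitrary except that it must be summable over large scales. The prior has an atom at zero exactly when the sequence is also summable over small scales. We prove that no prior, of whatever form, escapes these summability restrictions, and that the constant 2 is sharp for both terms together. A continuous prior may take $\lambda_l=1$ at all small scales, and a spike-and-slab prior may not. Continuous shrinkage is therefore strictly better in the worst case.

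The minimax risk $(2+o(1))\sigma^2s\log(n/s)$ is due to Donoho et al. (1992). Castillo and van der Vaart (2012) obtained this rate for spike-and-slab priors. The constant was obtained for global-local priors with known sparsity by van der Pas et al. (2014) and Ghosh and Chakrabarti (2017), and higher-order terms under oracle calibration by Han (2026). Song (2020) approached the constant adaptively under a bound on the signals. All these priors are stated in units of the noise. Priors free of the sample size have been studied for smoothness classes by Gao and Zhou (2016) and for sequential prediction by Ryabko (2018), without sharp constants for the estimation risk.

Consistent model selection is known to force unbounded normalized risk (Yang, 2005; Leeb and Pötscher, 2008). A $\log\log$ factor appears in the upper bound of van der Pas and Grünwald (2018) for the switch criterion, and in the minimax rates under optional stopping of Kirichenko and Grünwald (2020). Our lower bound concerns the ordinary risk of an arbitrary Bayes estimator. It combines an identity of Verdú (2010) with inequalities of the type introduced by Bickel (1983) and Brown and Low (1996). The link between iterated-logarithm mixtures and boundary crossing goes back to Robbins and Siegmund (1970); see also Balsubramani (2026). Our prior uses stick-breaking (Ishwaran and James, 2001), a geometric grid of scales (Stephens, 2017), and beta weights of order $1/n$ (Castillo and van der Vaart, 2012).

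Section 2 defines the prior and gives the upper bound, a Gibbs sampler, the lower bound and the analysis of (2). Section 3 discusses the scope of the results. The proofs are collected in the Appendix.

## 2 Multiscale Log-Adjusted Priors

### 2.1 The proposed prior and its properties

Let $\hat\theta$ be the posterior mean in (1) under a proper prior $\Pi$ that does not depend on $\sigma$. Write $\|\theta\|_0$ for the number of nonzero coordinates, and put

$$R_\Pi(s,\sigma)=\sup_{\|\theta\|_0\le s}\sigma^{-2}E_\theta\|\hat\theta-\theta\|^2 .$$

Fix numbers $\lambda_l\in(0,1]$, $l\in\mathbb Z$, with $\sum_{l>0}\lambda_l<\infty$, and draw independent weights

$$w_l\sim(1-\lambda_l)\delta_0+\lambda_l\,\mathrm{Be}(1,16n).$$

Almost surely, only finitely many $w_l$ with $l>0$ are nonzero. Given $w$, draw levels $k_1,\dots,k_n$ independently with

$$P(k_i=l\mid w)=w_l\prod_{j>l}(1-w_j),\qquad P(k_i=-\infty\mid w)=\prod_j(1-w_j).$$

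Finally, draw $\xi_i$ independently from the density $(1+\xi)^{-2}$ on $(0,\infty)$, and let

$$\theta_i\mid k_i,\xi_i\sim N(0,4^{k_i}\xi_i).\tag{4}$$

Each coordinate thus descends through the scales and stops at level $l$ with probability $w_l$.

If $\sum_{l<0}\lambda_l=\infty$, then $\sum_lw_l=\infty$ almost surely. All levels are then finite, and the prior has a Lebesgue density. Otherwise $\Pi(\{0\})>0$, and (4) is a spike-and-slab prior. Define

$$\lambda(\sigma)=\lambda_{\lfloor\log_2\sigma\rfloor},\qquad A=A(s,\sigma)=s\log(en/s)+\log\{1/\lambda(\sigma)\}.\tag{5}$$

**Theorem 1.** *There is a universal constant $C$ such that the prior (4) has the following properties.*

1. *For all $1\le s\le n$ and $\sigma>0$, we have $R_\Pi(s,\sigma)\le2A+C\sqrt{sA}$.*
2. *For all $1\le s\le n$, $\sigma>0$ and $\|\theta\|_0\le s$, we have $E_\theta\int\|\vartheta-\theta\|^2\,\Pi(d\vartheta\mid y)\le C\sigma^2A$.*
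3. *If $\lambda_l\to0$ and $\log(1/\lambda_l)=O(|l|)$ as $l\to-\infty$, then $\sigma^{-2}E_\theta\|\hat\theta-\theta\|^2\to\|\theta\|_0$ as $\sigma\to0$, for every fixed $n$ and $\theta$.*

The first property is the bound (3). It needs no restriction on the signals and no regularity of $(\lambda_l)$. The term $\log\{1/\lambda(\sigma)\}$ is paid once rather than once per signal, because the coordinates share the weights. The second property shows that the whole posterior contracts at the same rate. The third is the oracle property: asymptotically, the estimator does as well as least squares on the true support.

Our main example is

$$\lambda_l=1\quad(l\le0),\qquad\lambda_l=l^{-1}(1+\log l)^{-2}\quad(l\ge1).\tag{6}$$

This is a discrete counterpart of (2) with $L=2$, $\gamma=1$ and $a$ of order $1/n$, in which sparsity is learned separately at each scale.

### 2.2 Posterior computation

The weights can be integrated out. Let $N_l$ and $M_l$ be the numbers of indices $j\ne i$ with $k_j=l$ and $k_j<l$. Given $k_{-i}$, the $w_l$ are independent, and the law of $w_l$ is its prior tilted by $w^{N_l}(1-w)^{M_l}$. Hence

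$$p_l:=P(k_i=l\mid k_{-i})=h_l\prod_{j>l}(1-h_j),\qquad h_l=\frac{\pi_l(1+N_l)}{1+16n+N_l+M_l},\tag{7}$$

and the remaining mass is at $-\infty$. Here $\pi_l=P(w_l>0\mid k_{-i})$. It equals $1$ if $N_l\ge1$, and $16n\lambda_l/\{16n+(1-\lambda_l)M_l\}\in[\lambda_l/2,\lambda_l]$ if $N_l=0$.

**Algorithm 1** (Gibbs sampler). *For $i=1,\dots,n$:*

- *Draw $k_i$ with probabilities proportional to $p_l\,N(y_i\mid0,\sigma^2+4^l\xi_i)$.*
- *Draw $\theta_i\sim N((1-\kappa_i)y_i,(1-\kappa_i)\sigma^2)$, where $\kappa_i=\sigma^2/(\sigma^2+4^{k_i}\xi_i)$.*
- *Draw $v_i\sim\mathrm{Ga}(2,1+\xi_i)$, and then $\xi_i$ from the generalized inverse Gaussian density proportional to $\xi^{-1/2}\exp\{-v_i\xi-\theta_i^2/(2\cdot4^{k_i}\xi)\}$. If $k_i=-\infty$, draw $\xi_i$ from its prior instead.*

### 2.3 The limits of fixed priors

We now allow an arbitrary proper prior on $\mathbb R^n$. Let $\lambda:(0,\infty)\to(0,1]$ be any measurable function, and define $A(s,\sigma)$ from it as in (5).

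**Theorem 2.** *For each $\eta\in(0,1)$ there is a constant $M$, depending only on $\eta$, with the following property. Let $\mathcal E$ be the set of $\sigma$ at which*

$$R_\Pi(s,\sigma)<(2-\eta)A(s,\sigma)\quad\text{for some }s\text{ with }A(s,\sigma)\ge Ms .$$

*Then, for all $r\ge0$ and $\sigma_1>0$,*

$$\int_{\mathcal E\cap[\sigma_1,\infty)}\lambda(\sigma)\frac{d\sigma}\sigma\le\log\frac1{\Pi(\|\theta\|\le r)}+\frac{r^2}{2\sigma_1^2}.\tag{8}$$

The right side is finite for large $r$. So if $\int^\infty\lambda(\sigma)\,d\sigma/\sigma=\infty$, no proper prior improves on (3) by a fixed fraction at all large noise levels. Taking $r=0$ gives the same conclusion at small noise levels for priors with an atom at zero, whenever $\int_0\lambda(\sigma)\,d\sigma/\sigma=\infty$. These are exactly the cases excluded in Theorem 1.

The bound is nonasymptotic, and the two terms of $A$ add. For example, put $D=1-\log\Pi(\{0\})$. Every interval $[\sigma_1,\sigma_2]$ with $T=\log(\sigma_2/\sigma_1)\ge D$ contains a noise level at which

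$$R_\Pi(s,\sigma)\ge(2-\eta)\{s\log(en/s)+\log(T/D)\}$$

for all $s$ such that the expression in braces is at least $Ms$. This follows by taking $\lambda\equiv D/T$.

**Corollary 1.**

1. *The prior given by (4) and (6) is continuous and satisfies $\sup_{\sigma\le1}R_\Pi(s,\sigma)\le(2+o(1))s\log(n/s)$ as $n/s\to\infty$.*
2. *For fixed $n$, every proper prior satisfies $\limsup_{\sigma\to\infty}R_\Pi(1,\sigma)/\log\log\sigma\ge2$. Equality holds for (6).*
3. *Fix $n$, and suppose that $\Pi(\{0\})>0$ or, more generally, that $-\log\Pi(\|\theta\|\le\sigma)\le\{\log(1/\sigma)\}^{o(1)}$ as $\sigma\to0$. Then $\limsup_{\sigma\to0}R_\Pi(1,\sigma)/\log\log(1/\sigma)\ge2$. Equality holds for a spike-and-slab prior of the form (4).*
4. *Let $h\ge0$ satisfy $h(\sigma)\to\infty$ as $\sigma\to0$. Some continuous prior has the oracle property and satisfies $R_\Pi(s,\sigma)\le2A'+C\sqrt{sA'}$ for all $s$ and all $\sigma\le1$, where $A'=s\log(en/s)+h(\sigma)$.*

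The third statement covers the doubly log-adjusted priors of Hamura et al. (2020) for any fixed order and hyperparameters. Their local variances satisfy $P(u_i\le x)\asymp f_L(1/x)^{-\beta}$ as $x\to0$, so that $-\log\Pi(\|\theta\|\le\sigma)=O(\log\log(1/\sigma))$. These priors therefore inherit the worst-case defect of spike-and-slab priors. The fourth statement shows that the oracle property does not require this defect.

### 2.4 Iterated logarithms and the integral test

Leading constants cannot distinguish the orders $L\ge2$ in (2). For a single mean, we can determine the normalized risk up to a bounded term. Let $n=1$, write $R_\Pi(\sigma)=R_\Pi(1,\sigma)$, and put

$$\Psi(t)=\max_{\mu>0}\mu^2\Phi(t-\mu),$$

where $\Phi$ is the standard normal distribution function. This is essentially the largest loss from missing a signal with threshold $t$, and $\Psi(t)\sim t^2$ as $t\to\infty$. Write $\log_{(k)}$ for the $k$-fold iterated logarithm.

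**Theorem 3.** *Let $n=1$ and $\sigma\to\infty$.*

1. *Let $t(\sigma)\to\infty$ be measurable. If some proper prior satisfies $R_\Pi(\sigma)\le\Psi(t(\sigma))+O(1)$, then*
$$\int^\infty t(\sigma)e^{-t(\sigma)^2/2}\,\frac{d\sigma}\sigma<\infty.\tag{9}$$
2. *The prior (2) has maximum risk $R_L(\sigma)=\Psi(t_L(\sigma))+O(1)$, where*
$$t_L(\sigma)^2=2\sum_{k=2}^{L+1}\log_{(k)}\sigma+\log_{(3)}\sigma+2\gamma\log_{(L+1)}\sigma .$$
3. *For the same $a$ and $\gamma$, we have $R_L(\sigma)-R_{L+1}(\sigma)=(2\gamma+o(1))\log_{(L+1)}\sigma$. For $\eta>0$, no proper prior satisfies $R_\Pi(\sigma)\le R_L(\sigma)-(2\gamma+\eta)\log_{(L+1)}\sigma$ for all large $\sigma$.*

Condition (9) is the Kolmogorov–Erdős test for upper functions of Brownian motion (Erdős, 1942). The thresholds $t_L$ form the classical hierarchy on the boundary of that test, and the coefficient 3 of $\log_{(3)}$ for $L\ge3$ is the familiar one. Each additional logarithm lowers the normalized maximum risk by a diverging amount. To first order, it already gains as much as any proper prior could gain at all large $\sigma$.

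## 3 Discussion

Logarithmic adjustment plays different roles at the two ends of a prior. In the tail, a $\log\log$ cost is forced by propriety, and the iterated logarithms approach the exact boundary. At the origin, propriety forces no cost, and imitating a point mass creates one. A scale-stationary spike avoids it and permits exact minimaxity at all sample sizes.

The lower bounds hold along sequences of noise levels, and they cannot hold for all $\sigma$. A summable sequence $(\lambda_l)$ may decay arbitrarily slowly along a sparse set of levels, and Theorem 1 applies at those levels.

We have proved the constant 2 for the posterior mean, and only the rate for the whole posterior. We make no claim about the mixing time of Algorithm 1. Unknown variance, approximate sparsity and correlated designs are not treated here.

# Appendix

## A1 Proof of Theorem 1

Divide $y$ and $\theta$ by $\sigma$, and subtract $\lfloor\log_2\sigma\rfloor$ from all levels. Then $y=\theta+z$ with $z\sim N(0,I)$, and $\lambda_0=\lambda(\sigma)$. Level $l$ carries the variance $\rho4^l\xi$ for some $\rho\in(1/4,1]$. The constants $c,C>0$ may change from line to line. They are universal except in the proof of the third property.

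Put $\kappa_i=(1+\rho4^{k_i}\xi_i)^{-1}$, so that $\hat\theta_i=(1-E[\kappa_i\mid y])y_i$. Up to a constant, the likelihood of level $l$ is

$$m_l(y)=E_\xi\big[\kappa^{1/2}e^{-\kappa y^2/2}\big]\le1,\qquad\kappa=(1+\rho4^l\xi)^{-1}.$$

Since $E(1+\xi)^{-1/2}=2/3$ and $E\xi^{\pm1/2}=\pi/2$, we have

$$m_l(0)\ge\tfrac23\ \ (l\le0),\qquad m_l(0)\le\pi2^{-l},\qquad E_\xi[(1-\kappa)\kappa^{1/2}]\le\pi2^{-|l|}.\tag{A1}$$

Restricting $\xi$ to $[1+y^2,2(1+y^2)]$ gives

$$m_0(y)\ge c(1+y^2)^{-3/2}.\tag{A2}$$

From (7),

$$h_l\le\frac{1+N_l}{16n}\le\frac1{16},\qquad h_l\le\frac{\lambda_l+2N_l}{16n}.\tag{A3}$$

Let $P_0=P(k_i\le0\mid k_{-i})$. For $l\le0$ we have $p_l/P_0\le h_l$. For $l>0$ we have $p_l/P_0=h_l\prod_{0<j\le l}(1-h_j)^{-1}$, where $(1-h_j)^{-1}\le e^{2h_j}$ and $\sum_{0<j\le l}h_j\le(l+n)/(16n)$. Thus, for all $l$,

$$p_l\le g_lh_lP_0,\qquad g_l=\exp\{(n+l_+)/(8n)\}.\tag{A4}$$

Note that $g_l\le e^{1/4}$ for $l\le n$, and that $2^{-|l|}g_l$ decays geometrically in $|l|$, uniformly in $n$.

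**Lemma A1.** *For every $y\in\mathbb R^n$ and every set $T$ of $j\ge1$ indices,*

$$E\Big[\exp\Big(\frac12\sum_{i\in T}y_i^2\kappa_i\Big)\,\Big|\,y\Big]\le\frac1{\lambda_0}\Big(\frac{Cn}j\Big)^j\prod_{i\in T}(1+y_i^2)^{3/2}.$$

*Proof.* Let $W=\prod_{i\notin T}m_{k_i}(y_i)$. The left side is the ratio of prior expectations

$$E\Big[W\prod_{i\in T}m_{k_i}(0)\Big]\Big/E\Big[W\prod_{i\in T}m_{k_i}(y_i)\Big].$$

By (A1) and (A4), $E[m_{k_i}(0)\mid k_{-i}]\le C\,P(k_i\le0\mid k_{-i})$. Applying this to each $i\in T$ in turn bounds the numerator by $C^jE[W\,1\{k_i\le0\text{ for all }i\in T\}]$.

The denominator is at least $E[W\,1\{k_i=0\text{ for all }i\in T\}]\prod_{i\in T}m_0(y_i)$. Given $k_{T^c}$, the weights are independent, so the ratio of the conditional probabilities of these two events is $E[w_0^j\mid k_{T^c}]$.

With conditional probability at least $\lambda_0/2$, the weight $w_0$ is nonzero. It then has law $\mathrm{Be}(1+N,16n+M)$ for some $N\ge0$ and $M\le n-j$. Therefore

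$$E[w_0^j\mid k_{T^c}]\ge\frac{\lambda_0}2\prod_{r=1}^j\frac r{16n+M+r}\ge\frac{\lambda_0}2\Big(\frac j{17en}\Big)^j.$$

The lemma now follows from (A2). ∎

Fix a set $S$ of $s$ indices that contains the support of $\theta$. Let $\vartheta$ denote a draw from the posterior.

### The coordinates in $S$

Put $x_i=y_i^2\kappa_i$ and $F=\sum_{i\in S}\{x_i-3\log(1+y_i^2)\}_+$. Then $F$ is the maximum over $T\subset S$ of the corresponding sums without positive parts. Summing Lemma A1 over $T$ gives $E[e^{F/2}\mid y]\le2^s\lambda_0^{-1}(Cn/s)^s$. By Jensen's inequality, $E[F\mid y]\le2A+Cs$.

Let $X$ be the sum of $x_i$ over those $i\in S$ with $|y_i|\kappa_i\ge1$. For such $i$ we have $x_i\ge|y_i|\ge1$, and hence $3\log(1+y_i^2)\le C\sqrt{x_i}$. It follows that $X\le F+C\sqrt{sX}$. Taking posterior expectations and using $A\ge s$, we obtain

$$E[X\mid y]\le2A+C\sqrt{sA}.$$

Moreover, $\sum_{i\in S}y_i^2\kappa_i^2\le X+s$ and $E[(\vartheta_i-y_i)^2\mid y]=E[1-\kappa_i+y_i^2\kappa_i^2\mid y]$. Thus, for every $y$,

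$$E[\|\vartheta_S-y_S\|^2\mid y]\le2A+C\sqrt{sA}.$$

Since $E\|z_S\|^2=s$, Minkowski's and Jensen's inequalities give

$$E_\theta\|\hat\theta_S-\theta_S\|^2\le E_\theta E[\|\vartheta_S-\theta_S\|^2\mid y]\le2A+C\sqrt{sA}.\tag{A5}$$

### The coordinates outside $S$

Let $i\notin S$, so that $y_i\sim N(0,1)$. Let $Q_i$ be the posterior of $(k,\xi)$ when $y_i$ is replaced by $0$. It depends only on $y_{-i}$. The actual posterior is $Q_i$ tilted by $\exp\{(1-\kappa_i)y_i^2/2\}$, a factor between $1$ and $e^{y_i^2/2}$. Hence, for $G\ge0$,

$$e^{-y_i^2/2}Q_i[G]\le E[G\mid y]\le Q_i\big[Ge^{(1-\kappa_i)y_i^2/2}\big].\tag{A6}$$

Put $H_{il}=Q_i[h_l]$. Under $Q_i$ and given $k_{-i}$, the law of $(k_i,\xi_i)$ has the normalizing constant $\sum_jp_jm_j(0)\ge2P_0/3$. By (A4),

$$Q_i(k_i=l,\ \xi_i\in d\xi)\le\tfrac32\,g_lH_{il}\,\kappa^{1/2}(1+\xi)^{-2}d\xi .\tag{A7}$$

Let $\nu_l$ be the $P_\theta$-expectation of the posterior mean number of coordinates at level $l$. Averaging the first inequality in (A6) over $y_i$, and using (A3), gives

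$$E_\theta H_{il}\le\sqrt2\,(\lambda_l+2\nu_l)/(16n).$$

The function $\kappa^{1/2}e^{(1-\kappa)y_i^2/2}$ has mean one over $y_i$. So the second inequality in (A6), with (A7), gives $E_\theta P(k_i=l\mid y)\le\frac32g_lE_\theta H_{il}$. Summing over $i\notin S$, we find for $l\le n$ that

$$\nu_l\le s+\frac{3\sqrt2\,e^{1/4}}{32}(\lambda_l+2\nu_l)\le s+\frac14+\frac{\nu_l}2 .$$

Thus $\nu_l\le3s$ for $l\le n$. For $l>n$ we simply use $\nu_l\le n<l$. Consequently,

$$E_\theta H_{il}\le C(s+l\,1\{l>n\})/n.\tag{A8}$$

Let $\omega_i=Q_i[1-\kappa_i]\in[0,1]$. By (A1), (A6) and (A7),

$$|\hat\theta_i|\le|y_i|\min\{1,\omega_ie^{y_i^2/2}\},\qquad\omega_i\le C\sum_l2^{-|l|}g_lH_{il}.\tag{A9}$$

In particular, $E_\theta\omega_i\le Cs/n$ by (A8). Since $\omega_i$ is independent of $y_i$, splitting the integral at $y_i^2=2\log(e/\omega_i)$ gives

$$E[\hat\theta_i^2\mid y_{-i}]\le C\omega_i\sqrt{\log(e/\omega_i)}.$$

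The right side is concave and increasing on $[0,1]$. Therefore

$$\sum_{i\notin S}E_\theta\hat\theta_i^2\le Cs\sqrt{\log(en/s)}\le C\sqrt{sA}.$$

Together with (A5), this proves the first property.

For the second property, use $E[\vartheta_i^2\mid y]\le(1+y_i^2)E[1-\kappa_i\mid y]$, and put $t^2=2\log(en/s)$. The event $|y_i|>t$ contributes at most $Cts/n$ to the expectation. By (A6) and (A7), the event $|y_i|\le t$ contributes at most $\frac32\sum_lg_la_lE_\theta H_{il}$, where

$$a_l=E_\xi\Big[(1-\kappa)\kappa^{1/2}\int_{-t}^t(1+y^2)e^{-\kappa y^2/2}\frac{dy}{\sqrt{2\pi}}\Big].$$

With $x=\rho4^l\xi$, the expression in brackets is at most

$$C\min\{x,t^3x^{-1/2}\}\le C\min\{tx^{1/2},t^3x^{-1/2}\}.$$

Hence $a_l\le Ct^2\min\{2^l/t,t/2^l\}$. By (A8), and since $t\le C\sqrt l$ for $l>n$, the sum over $l$ is at most $Ct^2s/n$. Summing over $i\notin S$ and adding (A5) proves the second property.

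### The oracle property

Now fix $n$ and the original parameter, let $S$ be its exact support, and let $\sigma\to0$. Constants may depend on these quantities and on $(\lambda_l)$.

For $j\in S$, Lemma A1 with $T=\{j\}$ and Jensen's inequality give

$$y_j^2E[\kappa_j\mid y]\le C\{\log(1/\sigma)+\log(1+y_j^2)\}.$$

Outside an event of exponentially small probability, $|y_j|\ge c/\sigma$. Also $|y_j-\hat\theta_j|\le|y_j|$ always. Thus $y_j-\hat\theta_j\to0$ in $L^2$, and coordinate $j$ contributes $1+o(1)$ to the risk.

For $i\notin S$ we have $|\hat\theta_i|\le|z_i|$, so it suffices to show that $\hat\theta_i\to0$ in probability. By (A3), (A6) and (A9), it is enough to show that, for each fixed shifted level $l$, the posterior probability that $l$ is occupied tends to zero in probability.

Consider first $j\in S$. By (7) and (A3), the original level $0$ has conditional prior probability at least $c$ given $k_{-j}$. Its likelihood is of order $\sigma$, whereas $m_l(y_j)=O(|y_j|^{-3})$. Hence $P(k_j=l\mid y)=O_P(\sigma^2)$.

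Next, let $T\subset S^c$ be nonempty, and consider the event that exactly the indices in $T$ occupy level $l$. Condition on $k_{T^c}$, with no coordinate of $T^c$ at level $l$. The conditional prior probability of the event is at most $\lambda_l$ times that of $\{k_i\le l\text{ for all }i\in T\}$. We also have $m_l\le1$, and $m_{l'}(y)\ge m_l(0)e^{-y^2/2}$ for $l'\le l$. The posterior probability of the event is therefore at most $\lambda_lm_l(0)^{-n}e^{\|z\|^2/2}$. This tends to zero, because the shifted $\lambda_l$ does. ∎

## A2 Proof of Theorem 2

Let $r_0(\sigma)=\sigma^{-2}E_0\|\hat\theta\|^2$ be the normalized risk at the origin. The first lemma is a case of the identity of Verdú (2010). We include the short proof.

**Lemma A2.** *For every proper prior, $\int_{\sigma_1}^\infty r_0(\sigma)\,d\sigma/\sigma$ is at most the right side of (8).*

*Proof.* For $\tau=\sigma^{-2}$ and $z\sim N(0,I)$, put

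$$K(\tau)=-E\log\int\exp\{\sqrt\tau\langle x,z\rangle-\tau\|x\|^2/2\}\,\Pi(dx).$$

Jensen's inequality gives $K\ge0$. Restricting the integral to $\|x\|\le r$ and applying Jensen's inequality again gives

$$K(\tau)\le-\log\Pi(\|x\|\le r)+\tau r^2/2 .$$

On compact intervals of $\tau>0$, the posterior second moment is $O(1+\|z\|^2)$. We may thus differentiate under the expectation and use Stein's identity $E\langle\hat\theta,z\rangle=\sqrt\tau\,E\operatorname{tr}\operatorname{Var}(\vartheta\mid y)$. This yields

$$K'(\tau)=\tfrac12E\,E[\|\vartheta\|^2\mid y]-\frac{E\langle\hat\theta,z\rangle}{2\sqrt\tau}=\tfrac12E_0\|\hat\theta\|^2 .$$

Hence $\int_{\sigma_1}^{\sigma_2}r_0\,d\sigma/\sigma=K(\sigma_1^{-2})-K(\sigma_2^{-2})\le K(\sigma_1^{-2})$. ∎

**Lemma A3.** *For each $\eta\in(0,1)$ there is $M$ with the following property. Let $\sigma=1$, $B\ge0$ and $A=s\log(en/s)+B\ge Ms$. Every estimator $\delta$ with $E_0\|\delta\|^2\le e^{-B}$ satisfies*

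$$\sup_{\|\theta\|_0\le s}E_\theta\|\delta-\theta\|^2\ge(2-\eta)A .$$

*Proof.* Put $\zeta=\eta/10$ and $m=\lfloor n/s\rfloor$, so that $\log m\ge\log(en/s)-2$. Form $s$ disjoint blocks of $m$ indices. In each block, independently, set one uniformly chosen coordinate of $\theta$ equal to $\mu$, and set all other coordinates to zero. We bound the Bayes risk for this prior from below.

Suppose first that $B\le\zeta A$. Then $m$ is large when $M$ is large, and the classical argument applies. Take $\mu=(1-\zeta)\sqrt{2\log m}$. The Bayes risk of a block is $\mu^2(1-Ep)$, where $p$ is the posterior probability of the true position. We have

$$p\le\exp\{\mu(\mu+z_1-\max_{2\le j\le m}z_j)\},$$

which tends to zero in probability as $m\to\infty$. For large $M$, the total Bayes risk is at least $2(1-\zeta)^4A\ge(2-\eta)A$.

Suppose next that $B>\zeta A$, and take $\mu^2/2=\log m+(1-\zeta)B/s$. Then

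$$2(1-\zeta)A-4s\le s\mu^2\le2A .$$

Let $\bar P$ be the marginal law of $y$, and let $\Lambda$ be its density with respect to the law of $y$ at $\theta=0$. Under $\bar P$, a block contributes to $\Lambda$ the factor

$$m^{-1}e^{\mu^2/2+\mu z}+U\le m^{-1}e^{\mu^2/2}\,e^{\mu|z|}(1+U).$$

Here $z$ is standard normal, and $U\ge0$ collects the zero coordinates, with $EU\le1$. Hence $\log\Lambda\le(1-\zeta)B+V$, where $V\ge0$ and $EV\le s(\mu+1)$. For large $M$, Markov's inequality gives

$$\bar P(\log\Lambda>B)\le\frac{s(\mu+1)}{\zeta^2A}\le\zeta .$$

It follows that $\bar P(\|\delta\|^2>1/\zeta)\le\zeta+e^B\zeta E_0\|\delta\|^2\le2\zeta$. The average risk of $\delta$ is therefore at least $(1-2\zeta)(\sqrt s\mu-\zeta^{-1/2})^2$, which exceeds $(2-\eta)A$ for large $M$. ∎

Apply Lemma A3 to $\hat\theta/\sigma$ with $B=\log\{1/\lambda(\sigma)\}$. It shows that $r_0(\sigma)>\lambda(\sigma)$ for every $\sigma\in\mathcal E$. Lemma A2 then gives (8). ∎

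## A3 Proof of Corollary 1

Under (6), we have $\lambda(\sigma)=1$ for $\sigma\le1$, and $\log\{1/\lambda(\sigma)\}\sim\log\log\sigma$ as $\sigma\to\infty$. Theorem 1 gives the first statement and the upper bound in the second. For the lower bound, apply Theorem 2 with $\lambda(\sigma)=1/f_1(\sigma)$ on $[1,\infty)$. The integral $\int^\infty\lambda(\sigma)\,d\sigma/\sigma$ diverges, so the complement of $\mathcal E$ is unbounded.

For the third statement, let $\sigma_1\to0$ and $D=\frac12-\log\Pi(\|\theta\|\le\sigma_1)$. Take $r=\sigma_1$ and the constant function $\lambda=3D/\log(1/\sigma_1)$, for which $\log(1/\lambda)\sim\log\log(1/\sigma_1)$. The integral of $\lambda\,d\sigma/\sigma$ over $[\sigma_1,\sqrt{\sigma_1}]$ equals $3D/2>D$. By (8), this interval contains a point outside $\mathcal E$, which proves the lower bound. Equality holds for $\lambda_0=1$ and $\lambda_l=|l|^{-1}(1+\log|l|)^{-2}$, $l\ne0$, by Theorem 1.

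For the fourth statement, use (6) for $l\ge1$. For $l\le0$, take

$$\lambda_l=\max\Big\{\frac1{1+|l|},\ \exp\Big(-\inf_{\sigma<2^{l+1}}h(\sigma)\Big)\Big\}.$$

Then $\sum_{l<0}\lambda_l=\infty$, the conditions of the third part of Theorem 1 hold, and $\log\{1/\lambda(\sigma)\}\le h(\sigma)$ for $\sigma\le1$. ∎

## A4 Proof of Theorem 3

We again measure $y$ and $\theta$ in units of $\sigma$, and write $\phi=\Phi'$.

The function $\mu^2\Phi(t-\mu)$ is strictly log-concave in $\mu>0$. Its maximizer $\mu_t$ satisfies $2\Phi(d)=\mu_t\phi(d)$, where $d=t-\mu_t$. As $t\to\infty$, the value at $\mu=t-\sqrt t$ is $(1+o(1))t^2$, while all values at $\mu\ge t$ are at most $t^2/2+O(t)$. Hence $\mu_t\sim t$, $\Phi(d)\to1$ and $\phi(d)\sim2/t$. Since $\Psi'(t)=\mu_t^2\phi(d)\sim2t$, we obtain

$$\Psi(t')-\Psi(t)=(1+o(1))(t'^2-t^2)\qquad(t,t'\to\infty).\tag{A10}$$

**Lemma A4.** *There is a constant $C$ such that, for all large $t$, every estimator with $E_0\delta^2\le te^{-t^2/2}$ has maximum risk at least $\Psi(t)-C$.*

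*Proof.* Put $\mu=\mu_t$ and $\beta=e^{\mu t-\mu^2/2}$. Minimizing over the value of $\delta$ gives

$$(\delta-\mu)^2\phi(y-\mu)+\beta\delta^2\phi(y)\ge\frac{\mu^2\phi(y-\mu)}{1+e^{\mu(y-t)}}\ge\mu^2\phi(y-\mu)\big(1-e^{\mu(y-t)}\big)_+ .$$

We have $\int_0^\infty e^{-\mu x}\phi(d-x)\,dx\le\phi(d)/(\mu-d)$. Integrating over $y$ therefore yields

$$E_\mu(\delta-\mu)^2\ge\Psi(t)-\frac{\mu^2\phi(d)}{\mu-d}-te^{-d^2/2}.$$

The last two terms are bounded, because $\phi(d)\sim2/t$ and $d=o(t)$. ∎

### The integral test

Suppose that $R_\Pi(\sigma)\le\Psi(t(\sigma))+O(1)$. Put $t_1^2=t(\sigma)^2+C_1$ for a large constant $C_1$. By (A10) and Lemma A4, for all large $\sigma$,

$$r_0(\sigma)>t_1e^{-t_1^2/2}\ge c\,t(\sigma)e^{-t(\sigma)^2/2}.$$

Lemma A2 now gives (9).

### The risk of the ILAS prior

Constants may now depend on $(a,\gamma,L)$. Let $v=u/\sigma^2$ have law $G(dv)=g(v)\,dv/v$, and put $\kappa=1/(1+v)$ and $K=L+\gamma$. Then

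$$g(v)\propto\Big(\frac u{1+u}\Big)^aS(u),\qquad S(u)=f_L(1+u)^{-\gamma}\prod_{k\le L}f_k(1+u)^{-1}.$$

Since $f_1(z)/z$ is nonincreasing, for $u\ge u'>0$ we have

$$1\le\frac{S(u')}{S(u)}\le\Big\{\frac{f_1(1+u)}{f_1(1+u')}\Big\}^K\le\Big\{1+\frac{\log(u/u')}{f_1(1+u')}\Big\}^K .$$

In particular, for $\sigma\ge1$,

$$g(v)\le Cg(v')\{1+\log_+(v'/v)\}^K\qquad(v>0,\ v'\ge1).\tag{A11}$$

Put $w=g(1)\asymp S(\sigma^2)$. For large $\sigma$, define $t>1$ by $te^{-t^2/2}=w$. Then $t^2\asymp\log\log\sigma$, so the bound on $S$ gives $g(t^2)\asymp w$. Taking logarithms gives $t^2=t_L^2+O(1)$. By (A10), it suffices to prove that $R_L=\Psi(t)+O(1)$.

Write $I_j(y)=\int\kappa^je^{-\kappa y^2/2}\,G(dv)$, so that $y-\hat\theta=yI_{3/2}/I_{1/2}$.

*Lower bound.* For large $\sigma$ we have $G(v\le1)\ge1/2$, so $I_{1/2}\ge ce^{-y^2/2}$. Splitting the integral at $v=1$ and using (A11) with $v'=1$ gives

$$\int(1-\kappa)\kappa^{1/2}e^{-\kappa y^2/2}\,G(dv)\le Cwe^{-y^2/4}+Cw\int_1^\infty v^{-3/2}e^{-y^2/(4v)}dv\le\frac{Cw}{1+|y|}.$$

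Hence $|\hat\theta|\le\min\{|y|,Cwe^{y^2/2}\}$. Splitting at $|y|=t$, we obtain

$$r_0(\sigma)\le Cte^{-t^2/2}+Cw^2e^{t^2/2}/t\le Cw .$$

Lemma A4 and (A10) give $R_L\ge\Psi(t)-C$.

*Upper bound.* Let $y\ge t$. The range $v\in[y^2,2y^2]$ gives $I_{1/2}\ge cg(y^2)/y$. We split $I_{3/2}$ into three parts and use (A11) with $v'=y^2$.

- The part $v\le y^{-2}$ is at most $2e^{-y^2/2}$.
- The part $y^{-2}<v\le1$ is at most $Cg(y^2)e^{-y^2/4}(\log y)^{K+1}\le Cg(y^2)y^{-3}$.
- The part $v>1$ is at most $Cg(y^2)y^{-3}$, by the substitution $v=y^2x$.

By (A11), we also have $g(y^2)\ge cg(t^2)t/y\ge cwt/y$. Therefore, for $y\ge t$,

$$0\le y-\hat\theta\le\frac{Cy^2e^{-y^2/2}}{g(y^2)}+C\le Ct\Big(\frac yt\Big)^3e^{-(y^2-t^2)/2}+C\le Cte^{-t(y-t)/2}+C.\tag{A12}$$

By symmetry, it suffices to consider a true mean $\mu\ge0$. Since $\hat\theta$ lies between $0$ and $y$, we always have $(\hat\theta-\mu)^2\le\mu^2+(y-\mu)^2$. For $\mu<t/2$, the risk is thus at most $t^2/4+1\le\Psi(t)$.

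For $\mu\ge t/2$, combining the same inequality with (A12) gives, for all $y$,

$$(\hat\theta-\mu)^2\le2(y-\mu)^2+C+\mu^2\min\{1,e^{-t(y-t')}\},\qquad t'=t+C/t .$$

If $X$ is an independent standard exponential variable, the minimum equals $P(y\le t'+X/t\mid y)$. The risk is therefore at most

$$C+E\big[\mu^2\Phi(t'+X/t-\mu)\big]\le C+E\,\Psi(t'+X/t)\le\Psi(t)+C,$$

by (A10). This proves the second statement.

### Comparison of the orders

We have $t_L^2-t_{L+1}^2=(2\gamma+o(1))\log_{(L+1)}\sigma$, so the first claim of the third statement follows from (A10).

For the second claim, put $t_*^2=t_L^2-2\gamma\log_{(L+1)}\sigma$. Then

$$t_*e^{-t_*^2/2}\asymp\prod_{k=1}^L\frac1{\log_{(k)}\sigma},$$

so the integral (9) diverges for $t_*$. By (A10),

$$R_L(\sigma)-(2\gamma+\eta)\log_{(L+1)}\sigma\le\Psi(t_*)$$

for all large $\sigma$. A proper prior with the stated risk bound would thus contradict the first statement. ∎
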